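# Mini-batch AdamW Has No Implicit Objective: Universal Dynamics and PPAD-Completeness on Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

AdamW is the standard optimizer for large models, but it is not known what it minimizes. The objectives identified so far concern exact gradients. We study mini-batch AdamW with fixed weight decay and vanishing learning rates on linear least squares. We show that it has no implicit objective, even when the Hessian is arbitrarily close to a multiple of the identity. First, at any batch size below the full batch, AdamW can simulate an arbitrary trapped dynamical system for all time. In particular, it need not converge and its mean flow need not have a Lyapunov function. A single dataset forces non-convergence for all batch sizes up to half the data, all $\beta_2$ near $1$, and an exponentially wide range of weight decays. Second, computing an equilibrium of AdamW is PPAD-complete. Unless PPAD $\subseteq$ PLS, no efficiently computable smooth objective has only AdamW equilibria as its approximate stationary points. Both results start from the per-sample proxy and dual fixed point of Baek et al. (2026), and both use an interaction between samples that vanishes at the full batch.

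## 1 Introduction

Weight decay is usually understood as a *regularizer*. For stochastic gradient descent this is exact: shrinking the weights at each step amounts to adding a squared norm to the loss. The resulting objective says where the algorithm goes and serves as the potential in its convergence proof.

AdamW (Loshchilov and Hutter, 2019) breaks this equivalence by preconditioning the gradient but not the decay. Xie and Li (2024) ask whether it still optimizes some objective. They prove that if *full-batch* AdamW converges, its limit is a KKT point of the loss under the constraint $\|w\|_\infty\le1/\lambda$. Chen et al. (2025) point out that convergence is not known in general, for lack of a Lyapunov function.

Training, however, uses mini-batches, and less is known there. Convergence rates require a weight decay that vanishes with time or with the horizon (Zhou et al., 2024; Li et al., 2025). The central limit theory of Gao and Tan (2026) takes convergence as a hypothesis. In a continuous-time model, Wang and Ning (2026) find persistent motion near a *degenerate* minimizer, and prove convergence for nondegenerate problems when the decay is small enough. This leaves the basic question open even for a strongly convex quadratic loss.

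<p align="center"><i>Is there any objective that mini-batch AdamW minimizes?</i></p>

We show that in general there is none. Our starting point is the work of Baek et al. (2026) on the margin of per-sample Adam without weight decay. They observe that over an epoch the preconditioner records the squares of the individual gradients. The limit is then a *fixed point*: it solves a quadratic program whose norm depends on that program's own dual variables. We apply this view to decoupled weight decay. We find that the feedback through the preconditioner can be programmed freely by the data, and that the fixed point cannot be replaced by a minimization.

We make the following contributions.

- We show that mini-batch AdamW follows a mean flow for all time, under incremental sampling, random reshuffling and independent sampling (Section 2).
- On *nearly diagonal data*, we show that this flow is a recurrent network with an arbitrary weight matrix (Section 3).
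- We deduce that AdamW simulates any continuous vector field that traps a ball. We also build one dataset on which it fails to converge throughout a wide range of hyperparameters (Section 4).
- We prove that computing an equilibrium is PPAD-complete, whereas the full-batch equilibrium solves a convex program (Section 5).

## 2 What Does Mini-batch AdamW Follow?

**Notation.** Let $[N]=\{0,\dots,N-1\}$, and let $e_k$ be the standard basis vectors. We write $w[k]$ for the coordinates of weight vectors and use subscripts for those of auxiliary vectors. Squares, roots and quotients of vectors are entry-wise. In any dimension, set
$$\mathcal U_k=\Big\{u: u_k>2\sum_{j\ne k}|u_j|\Big\},\qquad \mathcal U=\bigcup_k\mathcal U_k .$$

**Problem Settings.** The data are the rows $x_i$ of $X\in\mathbb R^{N\times d}$ and labels $y\in\mathbb R^N$. The losses are $L_i(w)=\frac12(x_i^\top w-y_i)^2$ and $L=\frac1N\sum_iL_i$. We collect the per-sample derivatives in coordinate $k$ into the vector
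$$u^k(w)=\big(\nabla L_i(w)[k]\big)_{i\in[N]} .$$

**Algorithm.** Starting from $m_{-1}=v_{-1}=0$, AdamW draws a batch $B_t\subset[N]$ of size $b$, sets $g_t=\frac1b\sum_{i\in B_t}\nabla L_i(w_t)$, and updates
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$
$$w_{t+1}=w_t-\eta_t\Big(\frac{\hat m_t}{\sqrt{\hat v_t}+\epsilon}+\lambda w_t\Big).$$
Here $\hat m_t=m_t/(1-\beta_1^{t+1})$, $\hat v_t=v_t/(1-\beta_2^{t+1})$, and $0/0=0$. The following assumption is in force unless we say otherwise.

**Assumption 2.1.** We have $\lambda>0$, $\epsilon\ge0$, $0<\beta_2<1$, $0\le\beta_1\le\beta_2$ and $b<N$. Batches come in independent epochs of $K$ steps, in one of three ways.

- **(S1)** Incremental: $b=1$, $B_t=\{t\bmod N\}$ and $K=N$.
- **(S2)** Random reshuffling: $b$ divides $N$, and each epoch is a uniformly random ordered partition into $K=N/b$ batches.
- **(S3)** Independent: each $B_t$ is a uniform $b$-subset, $K=1$, and $1-b/N<\sqrt{\beta_2}$.

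A *$\sigma$-schedule* is a positive nonincreasing sequence with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2\le\sigma^2$. For example, $\eta_0(t+1)^{-a}$ with $a\in(1/2,1]$ qualifies when $\eta_0$ is small. We write $s_t=\sum_{j<t}\eta_j$.

To remove the dependence on the gradient history, we freeze the weights and average over the sampling.

**Definition 2.2.** Extend the batch sequence to all $t\in\mathbb Z$, and let $t_*$ be independent and uniform on $[K]$. For $u\in\mathbb R^N$, put $\bar u_t=\frac1b\sum_{i\in B_t}u_i$ and
$$m(u)=(1-\beta_1)\sum_{j\ge0}\beta_1^j\bar u_{t_*-j},\qquad v(u)=(1-\beta_2)\sum_{j\ge0}\beta_2^j\bar u_{t_*-j}^2 .$$
The *response* is $\Phi_\epsilon(u)=\mathbb E\big[m(u)/(\sqrt{v(u)}+\epsilon)\big]$, the *drift* is $F(w)[k]=\Phi_\epsilon(u^k(w))$, and the *mean flow* is
$$\dot w=-F(w)-\lambda w. \tag{1}$$

Under (S1) with $\epsilon=0$, $NF$ is the epoch-wise update of Baek et al. (2026). Under (S3), $F$ is, up to sign, the Adam vector field of Dereich and Jentzen (2024).

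A *$\zeta$-solution on $\mathcal K$* of $\dot w=G(w)$ is a locally Lipschitz curve on $[0,\infty)$ with $\|\dot w(s)-G(w(s))\|_\infty\le\zeta$ for almost every $s$ such that $w(s)\in\mathcal K$.

**Proposition 2.3.** *Let $\mathcal K\subset\mathbb R^d$ be compact. If $\epsilon=0$, suppose that $u^k(w)\in\mathcal U$ for all $k$ and all $w\in\mathcal K$. For all $\zeta,p>0$ there is $\sigma>0$ with the following property. For every $\sigma$-schedule and every $w_0\in\mathcal K$, with probability at least $1-p$ there is a $\zeta$-solution $\tilde w$ of (1) on $\mathcal K$ with $\tilde w(0)=w_0$ and $\|w_t-\tilde w(s_t)\|_\infty\le\zeta$ for all $t$.*

As $\beta_2\to1$, the response has a closed form. With $S=\sum_iu_i$, $Q=\sum_iu_i^2$ and $\mu=\frac{b-1}{N-1}$, define the *proxy*
$$\bar\Phi_\epsilon(u)=\frac{\sqrt{b/N}\;S}{\sqrt{(1-\mu)Q+\mu S^2}+\epsilon\sqrt{bN}},\qquad \bar F(w)[k]=\bar\Phi_\epsilon(u^k(w)). \tag{2}$$
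For $b=1$ and $\epsilon=0$, this is a constant multiple of the AdamProxy update of Baek et al. (2026).

**Proposition 2.4.** *On each compact subset of $\mathcal U$, we have $|\Phi_\epsilon-\bar\Phi_\epsilon|=O(\sqrt{1-\beta_2})$, uniformly in $\epsilon\ge0$ and $\beta_1\le\beta_2$.*

Both propositions are proved in Appendix A.

**Equilibria as Dual Fixed Points.** Take $b=1$ and $\epsilon>0$. For $r\in\mathbb R^N$, consider the ridge problem
$$\min_w\ L(w)+\frac\lambda2w^\top M(r)w,\qquad M(r)=\operatorname{diag}\Big(\sqrt{\tfrac1N\textstyle\sum_ir_i^2x_i^2}+\epsilon\Big).$$
Let $T(r)$ be the residual vector of its solution, which is its dual solution up to scale. Then $\bar F(w)+\lambda w=0$ exactly when $w$ solves the ridge problem for some $r$ with $T(r)=r$. This is the weight-decay analogue of the dual fixed point of Baek et al. (2026). Each ridge problem is easy, so any difficulty lies in the feedback from $r$ to $M(r)$.

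## 3 Warmup: Nearly Diagonal Data

**One-way Influence.** Suppose a coordinate sees a large gradient $u_k>0$ from sample $k$ and a small gradient $u_j$ from sample $j$. The per-sample proxy is proportional to
$$\frac{u_k+u_j}{\sqrt{u_k^2+u_j^2}}\approx1+\frac{u_j}{u_k}.$$
Weight decay can cancel the constant. What remains lets the residual of $j$ drive the residual of $k$, with almost no effect in return. The full-batch ratio $(u_k+u_j)/|u_k+u_j|$ has no such term. The next definition isolates this property.

**Definition 3.1.** A function $\psi$ on $\mathcal U\subset\mathbb R^n$ is *regular* if it is continuous, invariant under positive scaling, and differentiable at each $e_k$, with $\psi(e_k)=1$ and $\kappa_{kj}:=\partial_j\psi(e_k)>0$ for $j\neq k$.

**Lemma 3.2.** *The number $\kappa=\Phi_0(e_k)$ is positive and independent of $k$, and $\Phi_0/\kappa$ is regular. So is $\psi_\mu=S/\sqrt{(1-\mu)Q+\mu S^2}$ for every $\mu\in[0,1)$.*

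The proof is in Appendix B. For any dataset, a regular $\psi$ defines the normalized flow
$$\dot w[k]=-\psi(u^k(w))-w[k]. \tag{3}$$

**Definition 3.3.** Given a regular $\psi$, a matrix $A\in\mathbb R^{n\times n}$ and $\delta>0$, the *nearly diagonal dataset* has design $Z$ and labels $Zw^\circ$, where
$$Z[k,k]=1,\qquad Z[j,k]=-\delta A[k,j]/\kappa_{kj}\ \ (j\ne k),\qquad w^\circ[k]=-1-\delta A[k,k].$$

**Proposition 3.4.** *Write $w=w^\circ+\delta\rho$, and let $\mathcal C=\{\rho:\rho_0>0,\ \frac12\le\rho_k/\rho_0\le2\text{ for all }k\}$. For small $\delta$ and all $\rho\in\mathcal C$, we have $u^k(w)\in\mathcal U_k$, and (3) reads*
$$\dot\rho_k=\frac{(A\rho)_k}{\rho_k}-\rho_k+o(1). \tag{4}$$
*The error tends to $0$ as $\delta\to0$, uniformly on $\mathcal C$.*

*Proof.* We have $u^k(w)_j=\delta Z[j,k](Z\rho)_j$, and $(Z\rho)_j=\rho_j(1+O(\delta))$ on $\mathcal C$. So $u^k(w)$ is a positive multiple of
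$$e_k-\delta\sum_{j\ne k}\frac{A[k,j]}{\kappa_{kj}}\frac{\rho_j}{\rho_k}e_j+O(\delta^2).$$
By regularity, $\psi(u^k(w))=1-\delta\sum_{j\ne k}A[k,j]\rho_j/\rho_k+o(\delta)$. Substitute this and $w[k]=-1-\delta A[k,k]+\delta\rho_k$ into (3), and divide by $\delta$. ∎

The matrix $A$ need not be symmetric or stable, although the Hessian of the loss tends to a multiple of the identity.

## 4 Generalization: Arbitrary Dynamics

In squared ratios of its coordinates, (4) is a recurrent network with square-root activation. We use it to run a prescribed system.

Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^D$. A continuous field $f:\mathbb B\to\mathbb R^D$ is *trapping* if $\langle f(q),q\rangle<0$ on the boundary. A *$\xi$-trajectory* of $f$ is a locally Lipschitz curve $q:[0,\infty)\to\mathbb B$ with $\|q(0)\|_2\le\xi$ and $\|\dot q-f(q)\|_2\le\xi$ almost everywhere.

**Definition 4.1.** Fix the data and hyperparameters. An event holds *for small learning rates* if there is $r_0>0$ such that, for every $p>0$, some $\sigma>0$ gives it probability at least $1-p$ for all $\sigma$-schedules and all $\|w_0\|_\infty\le r_0$.

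Under (S1) the run is deterministic, so the event then holds surely.

**Theorem 4.2 (Universality).** *For every trapping $f$ and $\xi>0$ there is $N_0$ with the following property. Let $N\ge N_0$, and take any sampler and hyperparameters satisfying Assumption 2.1. Then there exist*

- *a dataset with $d=N$ and $\|X/a-I\|_2\le\xi$ for some $a>0$,*
- *constants $\delta,C>0$, and*
- *a rational map $\pi$ into $\mathbb R^D$ with no poles on a compact set $\mathcal K$,*

*such that the following holds for small learning rates. The iterates stay in $\mathcal K$, and some $\xi$-trajectory $q$ of $f$ satisfies*
$$\|\pi(w_t)-q(\tau_t)\|_2\le\xi\ \text{ for all }t,\qquad\text{where }\tau_t=\log\frac{1+\delta e^{\lambda s_t}}{1+\delta}.$$
*Moreover, $|C\,L(w_t)-N-q_1(\tau_t)|\le\xi$ for all large $t$, where $q_1$ is the first coordinate of $q$.*

The clock $\tau_t$ differs from $\lambda s_t$ by a bounded amount. The theorem covers practical settings such as $(\beta_1,\beta_2)=(0.9,0.95)$ with random reshuffling. It also covers $b=N-1$ under (S3), so omitting one sample per step is enough. By the last claim, the training loss itself can trace a coordinate of an oscillator or of a chaotic system.

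**Corollary 4.3.** *For all large $N$, and every sampler and choice of hyperparameters satisfying Assumption 2.1, there is a least-squares problem with Hessian condition number at most $1.05$ on which:*

*(a) for small learning rates, neither $w_t$ nor $L(w_t)$ converges;*

*(b) no continuous function decreases strictly along all non-stationary solutions of (1).*

**Choosing the Data First.** The counterexamples of Reddi et al. (2018) for Adam are chosen after $\beta_2$. Zhang et al. (2022) show that on a fixed problem, a large $\beta_2$ brings Adam close to stationarity. For AdamW, a large $\beta_2$ does not restore convergence.

**Theorem 4.4.** *There is an absolute constant $c>0$ with the following property. For every large $N$ there are $\beta^*<1$ and a single dataset, with $d=N$ and Hessian condition number at most $1.05$, on which $w_t$ fails to converge for small learning rates whenever*
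$$b\le N/2,\qquad\lambda\in[e^{-cN},e^{cN}],\qquad\epsilon\in[0,1],\qquad\beta^*\le\beta_2<1,\qquad0\le\beta_1\le\beta_2 .$$
*This holds under each of (S1), (S2) and (S3).*

Under random reshuffling, $b\le N/2$ includes every batch size except $N$. The proofs for this section are in Appendix C.

## 5 The Fixed Point Cannot Be Replaced by an Objective

One could still hope that the *equilibria* of AdamW are described by an objective, even though its dynamics are not. We rule this out by complexity. PPAD is the class of search problems that reduce to finding approximate Brouwer fixed points, and PLS is the class that reduce to finding local optima. It is widely believed that PPAD is not contained in PLS.

Given rational $X$, $y$ and $\xi>0$, the *equilibrium problem* for a drift $G$ asks for a point $w$ with $\|G(w)+\lambda w\|_\infty\le\xi$.

**Theorem 5.1.** *Fix rational $\lambda,\epsilon>0$. The equilibrium problem is PPAD-complete in both of the following cases:*

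*(a) $G=F$ under (S1), for any fixed rational $\beta_1,\beta_2$ satisfying Assumption 2.1;*

*(b) $G=\bar F$, for any polynomial-time computable batch size $1\le b(N)\le N/2$.*

*Hardness holds for square $X$ with $\|X/a-I\|_2\le1/N$ for some $a>0$. In case (b), it holds with $\xi=1/\mathrm{poly}(N)$ and data of polynomial magnitude.*

The proof, in Appendix D, shows that *every* approximate equilibrium of a suitable nearly diagonal dataset solves a given circuit problem.

**Corollary 5.2.** *In either case, suppose a polynomial-time algorithm maps each instance to a function $J$ on a box and a tolerance $\xi'>0$, such that every $\xi'$-KKT point of $\min J$ solves the instance. Suppose that $J$ and $\nabla J$ are polynomial-time computable and have given Lipschitz constants. Then* $\mathrm{PPAD}\subseteq\mathrm{PLS}$.

*Proof.* Finding an approximate KKT point of such a function is in PLS (Daskalakis and Papadimitriou, 2011; Fearnley et al., 2022). Apply Theorem 5.1. ∎

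The function $J$ may depend on the data in any efficient way. It need not have the form of a loss plus a penalty.

**Where an Objective Survives.** Two elementary cases show what removes the feedback.

**Example 5.3 (Full batch).** For $b=N$ and $\epsilon>0$, we have $F=\nabla L/(|\nabla L|+\epsilon)$. Solving $F+\lambda w=0$ for $\nabla L$ shows that the equilibrium minimizes the convex function
$$L(w)-\epsilon\sum_k\Big(|w[k]|+\tfrac1\lambda\log\big(1-\lambda|w[k]|\big)\Big)$$
on $\|w\|_\infty<1/\lambda$. This is a barrier form of the problem of Xie and Li (2024); see also Su et al. (2026).

**Example 5.4 (Sign features).** Let $x_i\in\{\pm1\}^d$, a special case of the Scaled Rademacher data of Baek et al. (2026). For $b=1$ and $\epsilon=0$, we have $\bar F=\nabla L/\sqrt{2L}$. Wherever $L>0$, the proxy flow is the gradient flow of $\sqrt{2L}+\frac\lambda2\|w\|_2^2$.

## 6 Related Work

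**Decoupled Weight Decay.** Chen et al. (2024) give Lion a Lyapunov function and a constrained objective. Su et al. (2026) identify an objective for the equilibria of exact-gradient AdamW in continuous time, and show that these equilibria can be unstable.

The closest work is Wang and Ning (2026), who show in a continuous-time model that state-dependent second moments can generate rotation. Their example holds for all small $\lambda$ and relies on a two-dimensional Hessian kernel at the minimizer. Our non-convergence results concern the discrete algorithm on finite datasets with almost perfect conditioning, and we obtain arbitrary dynamics and hardness as well. There is no conflict with their convergence theorem, which assumes positive second moments and a problem-dependent bound on $\lambda$.

**Failures of Adam and Limits of Implicit Regularization.** Reddi et al. (2018) and Heilman and Mohanty (2026) show convergence to a wrong point, on problems chosen after the momentum parameters. Bock and Weiß (2019) find two-cycles at constant learning rates. The motion we construct persists as $\eta_t\to0$ and $\beta_2\to1$. Dauber et al. (2020) and Vardi and Shamir (2021) rule out implicit regularizers for non-adaptive gradient methods in other settings.

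**Universal Dynamics.** Theorem 4.2 is in the spirit of Smale (1976) for competing species and Andrade et al. (2021) for learning in games. Once (4) is available, we use the approximation power of recurrent networks (Funahashi and Nakamura, 1993) in its low-rank form (Beiran et al., 2021). The density step follows Leshno et al. (1993). Proposition 2.3 is an instance of the ODE method (Benaïm, 1999).

## 7 Discussion and Future Work

On well-conditioned least squares, mini-batch AdamW need not converge and need not have a Lyapunov function. Its equilibria are as hard to find as general Brouwer fixed points. Any general convergence theory at fixed weight decay must therefore use more than the convexity, smoothness and conditioning of the loss.

**Toward Positive Results.** Our constructions place the weights where decay nearly cancels the normalized update, and they let one sample dominate each coordinate. It would be useful to know whether an incoherence condition on the design restores convergence for every $\lambda$.

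**Limitations.** These are worst-case results, and we make no claim about typical data. The dynamical statements assume small learning rates and initialization near the origin. Their constants come from compactness arguments, and the sustained motion is small relative to $\|w\|$. For $b>1$, hardness is proved only for the $\beta_2\to1$ proxy. For fixed $\beta_2$, the reduction uses an exponentially small tolerance.

## References

- G. Andrade, R. Frongillo, G. Piliouras. Learning in matrix games can be arbitrarily complex. COLT, 2021.
- B. Baek, M. Song, C. Yun. Implicit bias of per-sample Adam on separable data: departure from the full-batch regime. ICLR, 2026. arXiv:2510.26303.
- M. Beiran, A. Dubreuil, A. Valente, F. Mastrogiuseppe, S. Ostojic. Shaping dynamics with multiple populations in low-rank recurrent networks. Neural Computation, 2021.
- M. Benaïm. Dynamics of stochastic approximation algorithms. Séminaire de Probabilités XXXIII, 1999.
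- S. Bock, M. Weiß. Non-convergence and limit cycles in the Adam optimizer. ICANN, 2019.
- L. Chen, B. Liu, K. Liang, Q. Liu. Lion secretly solves constrained optimization: as Lyapunov predicts. ICLR, 2024.
- L. Chen et al. Cautious weight decay. arXiv:2510.12402, 2025.
- C. Daskalakis, C. Papadimitriou. Continuous local search. SODA, 2011.
- A. Dauber, M. Feder, T. Koren, R. Livni. Can implicit bias explain generalization? Stochastic convex optimization as a case study. NeurIPS, 2020.
- A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: strong inapproximability for PPAD. FOCS, 2022.
- S. Dereich, A. Jentzen. Convergence rates for the Adam optimizer. arXiv:2407.21078, 2024.
- K. Etessami, M. Yannakakis. On the complexity of Nash equilibria and other fixed points. SIAM J. Comput., 2010.
- J. Fearnley, P. Goldberg, A. Hollender, R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. J. ACM, 2022.
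- K. Funahashi, Y. Nakamura. Approximation of dynamical systems by continuous time recurrent neural networks. Neural Networks, 1993.
- Y. Gao, V. Tan. Statistical inference for rank allocation in low-rank adaptation. arXiv:2607.20205, 2026.
- S. Heilman, S. Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519, 2026.
- M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks, 1993.
- H. Li, Y. Dong, Z. Lin. On the $O(\sqrt d/K^{1/4})$ convergence rate of AdamW measured by $\ell_1$ norm. arXiv:2505.11840, 2025.
- I. Loshchilov, F. Hutter. Decoupled weight decay regularization. ICLR, 2019.
- S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.
- S. Smale. On the differential equations of species in competition. J. Math. Biol., 1976.
- Su et al., 2026. Cited as described in Wang and Ning (2026), Section 1.
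- G. Vardi, O. Shamir. Implicit regularization in ReLU networks with the square loss. COLT, 2021.
- B. Wang, N. Ning. On the convergence of continuous-time AdamW. arXiv:2611.20437, 2026.
- S. Xie, Z. Li. Implicit bias of AdamW: $\ell_\infty$ norm constrained optimization. ICML, 2024.
- Y. Zhang, C. Chen, N. Shi, R. Sun, Z.-Q. Luo. Adam can converge without any modification on update rules. NeurIPS, 2022.
- P. Zhou, X. Xie, Z. Lin, S. Yan. Towards understanding convergence and generalization of AdamW. IEEE TPAMI, 2024.

# Appendix

## A Proofs for Section 2

### A.1 Basic Estimates

Let $\alpha=(1-\beta_2)^{-1/2}$. The vector $\hat m_t$ is a convex combination of the $g_{t-j}$ with weights at most $\beta_1^j\le\beta_2^j$. Jensen's inequality gives $\hat m_t^2\le\alpha^2v_t\le\alpha^2\hat v_t$. In the same way $|m(u)|\le\alpha\sqrt{v(u)}$, so $|\Phi_\epsilon|\le\alpha$.

If $|m'|\le\alpha\sqrt{v'}$ and $\sqrt v+\epsilon>0$, then
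$$\Big|\frac{m'}{\sqrt{v'}+\epsilon}-\frac m{\sqrt v+\epsilon}\Big|\le\frac{|m'-m|+\alpha|\sqrt{v'}-\sqrt v|}{\sqrt v+\epsilon}. \tag{5}$$
Indeed, if $h$ is the first ratio, then $h(\sqrt v+\epsilon)-m=m'-m+h(\sqrt v-\sqrt{v'})$.

Let $G_k$ be the least $j\ge0$ with $k\in B_{t_*-j}$. For $u\in\mathcal U_k$, a batch containing $k$ has mean at least $u_k/(2b)$. Hence
$$v(u)\ge(1-\beta_2)\beta_2^{G_k}u_k^2/(4b^2). \tag{6}$$
Under (S1) and (S2), $G_k<2K$. Under (S3), $\mathbb P(G_k\ge j)=(1-b/N)^j$. In all cases $\mathbb E\beta_2^{-G_k/2}<\infty$.

The map $m(u)$ is linear, $\sqrt{v(u)}$ is a seminorm, and both are bounded by $\|u\|_\infty$. Together with (5), (6) and dominated convergence, this gives the following facts.

- $\Phi_\epsilon(u)$ is jointly continuous on $\mathcal U\times[0,\infty)$ and locally Lipschitz in $u\in\mathcal U$.
- For $\epsilon>0$, it is $(1+\alpha)/\epsilon$-Lipschitz on $\mathbb R^N$.
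- $\Phi_\epsilon(au)=\Phi_{\epsilon/a}(u)$ for $a>0$.

Counting the batches that contain one or two given indices gives
$$\mathbb Em(u)=\frac SN,\qquad\bar v(u):=\mathbb Ev(u)=\frac{(1-\mu)Q+\mu S^2}{bN}.$$
Thus $\bar\Phi_\epsilon=\mathbb Em/(\sqrt{\bar v}+\epsilon)$. The proxy satisfies the same three facts and the same bound, with $\alpha=1$.

### A.2 Proof of Proposition 2.3

Take $\sigma\le1/\lambda$. Then $\|w_t\|_\infty\le\max(\|w_0\|_\infty,\alpha/\lambda)$ for all $t$. Write $w_{t+1}=w_t-\eta_t\Delta_t$. The gradients and the $\Delta_t$ are bounded by a deterministic constant.

Let $\mathcal K'$ be a compact neighborhood of $\mathcal K$ that still satisfies the hypothesis. Split time into blocks $I_j=\{jT,\dots,jT+T-1\}$, where $T$ is a multiple of $K$. Let $\bar\Delta_j$ be the average of $\Delta_t$ over $I_j$, and let $d_j$ be its conditional expectation given the earlier blocks.

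**Step 1: the mean over a block.** We claim that for large $T$, and then small $\sigma$,
$$w_{jT}\in\mathcal K'\ \Longrightarrow\ \|d_j-F(w_{jT})-\lambda w_{jT}\|_\infty\le\zeta/2. \tag{7}$$

Fix $k$ and put $u=u^k(w_{jT})$. Keep the batches from time $jT$ on, and replace the earlier ones by an independent infinite past. Let $m_t^*,v_t^*$ be the moving averages of Definition 2.2 for this sequence, evaluated at time $t$. Since epochs are i.i.d., the block average of $m_t^*/(\sqrt{v_t^*}+\epsilon)$ has conditional mean $\Phi_\epsilon(u)$.

Within the block, the weights move by $O(T\sigma)$. Earlier gradients and the bias correction contribute $O(\beta_2^{t-jT})$. Therefore
$$|\hat m_t[k]-m_t^*|+|\hat v_t[k]-v_t^*|\le C(\beta_2^{t-jT}+T\sigma),\qquad t\in I_j .$$

Given $\zeta'>0$, there is $c'>0$ such that, for each $t$, we have $\sqrt{v_t^*}+\epsilon\ge c'$ with conditional probability at least $1-\zeta'$. This is trivial for $\epsilon>0$. For $\epsilon=0$ it follows from (6), uniformly over the compact set $\mathcal K'$.

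On this event, apply (5) with $|\sqrt{v'}-\sqrt v|\le\sqrt{|v'-v|}$. Off it, the two ratios differ by at most $2\alpha$. For $T\sigma\le1$, averaging over the block bounds the left side of the inequality in (7) by
$$2\alpha\zeta'+C_{\zeta'}\big(1/T+\sqrt{T\sigma}\big).$$
Choosing $\zeta'$, then $T$, then $\sigma$ proves (7).

**Step 2: removing the noise.** Let $h_j=\sum_{t\in I_j}\eta_t$. Let $\tilde w$ start at $w_0$ and have slope $-d_j$ on $[s_{jT},s_{(j+1)T}]$. Then
$$\tilde w(s_{jT})-w_{jT}=\sum_{i<j}h_i(\bar\Delta_i-d_i)+\sum_{i<j}\sum_{t\in I_i}(\eta_t-h_i/T)\Delta_t .$$

By monotonicity, $\sum_{t\in I_i}|\eta_t-h_i/T|\le T(\eta_{iT}-\eta_{(i+1)T})$. So the second sum is $O(T\sigma)$. The first is a martingale with second moment $O(\sum_ih_i^2)=O(T\sigma^2)$. By Doob's inequality, its supremum is $O(\sigma\sqrt{T/p})$ with probability at least $1-p$.

Both paths move by $O(T\sigma)$ within a block. On this event, $\tilde w(s)-w_t$ is therefore uniformly small whenever $s$ and $t$ belong to the same block. For small $\sigma$ it is at most $\zeta$, and $\tilde w(s)\in\mathcal K$ implies $w_{jT}\in\mathcal K'$. Now (7) and the uniform continuity of $F$ on $\mathcal K'$ show that $\tilde w$ is a $\zeta$-solution on $\mathcal K$. ∎

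### A.3 Proof of Proposition 2.4

In $v(u)$, drop the current epoch and replace the weights within each earlier epoch by their average. The weights are monotone, so this changes $v(u)$ by $O(1-\beta_2)$. Given $t_*$, what remains is a combination of i.i.d. bounded epoch averages of mean $\bar v$. Its weights are $O(1-\beta_2)$ and sum to $1-O(1-\beta_2)$. Hence $\mathbb E(v-\bar v)^2=O(1-\beta_2)$.

On the compact set, $\bar v$ is bounded below and $m$ is bounded. Consider
$$\frac m{\sqrt v+\epsilon}-\frac m{\sqrt{\bar v}+\epsilon},$$
whose mean is $\Phi_\epsilon-\bar\Phi_\epsilon$. When $v\ge\bar v/2$, it is $O(|v-\bar v|)$. The complementary event has probability $O(1-\beta_2)$ by Chebyshev's inequality, and there it is $O(\alpha)$. Both contributions are $O(\sqrt{1-\beta_2})$. ∎

## B Proofs for Section 3

*Proof of Lemma 3.2.* Continuity and scale invariance were shown in Appendix A.1. The sampling law is invariant under cyclic relabeling of the samples, so $\kappa$ does not depend on $k$. Since $m(e_k)\ge0$ has mean $1/N$ and $v(e_k)\le b^{-2}$, we have $\kappa\ge b/N$.

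Almost surely, $\phi(u)=m(u)/\sqrt{v(u)}$ is smooth near $e_k$. By (5),
$$|\phi(u)-\phi(e_k)|\le(1+\alpha)\|u-e_k\|_\infty\,v(e_k)^{-1/2},$$
and $v(e_k)^{-1/2}$ is integrable by (6). By dominated convergence, $\Phi_0$ is differentiable at $e_k$ with gradient $\mathbb E\nabla\phi(e_k)$.

Under (S1), $v(e_k+he_j)=v(e_k)+h^2v(e_j)$. Hence $\partial_j\Phi_0(e_k)=\mathbb E[m(e_j)/\sqrt{v(e_k)}]>0$.

Under (S2) and (S3), the partial derivatives with $j\ne k$ are equal by symmetry. Also $\partial_k\Phi_0(e_k)=0$ by scale invariance. So we differentiate in the direction $\mathbf 1$. Each batch mean of $e_k$ is $0$ or $1/b$, which gives
$$m(e_k+h\mathbf 1)=m(e_k)+h,\qquad v(e_k+h\mathbf 1)=(1+2bh)v(e_k)+h^2 .$$
Using $b\,m(e_k)\le1$ and $v(e_k)\le b^{-2}$, we obtain
$$(N-1)\,\partial_j\Phi_0(e_k)=\mathbb E\,\frac{1-b\,m(e_k)}{\sqrt{v(e_k)}}\ge b\Big(1-\frac bN\Big)>0 .$$

Finally, direct differentiation gives $\partial_j\psi_\mu(e_k)=1-\mu$. ∎

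## C Proofs for Section 4

### C.1 Simulation by the Normalized Flow

**Lemma C.1.** *For every trapping $f$ and $\xi>0$ there is $n_0$ with the following property. Let $n\ge n_0$, and let $\psi$ be regular in dimension $n$. Then there exist a nearly diagonal dataset with $\|Z-I\|_2\le\xi$, a compact set $\mathcal K\supset\{\|w\|_\infty\le\delta^2\}$ on which $u^k(w)\in\mathcal U_k$ for all $k$, and a rational map $\pi$ on $\mathcal K$, such that every $\delta^2$-solution of (3) on $\mathcal K$ with $\|w(0)\|_\infty\le\delta^2$ satisfies:*

*(a) As a function of $\tau=\log\frac{1+\delta e^s}{1+\delta}$, the curve $q=\pi(w(s))$ is a $\xi$-trajectory of $f$.*

*(b) If $\|w'-w(s)\|_\infty\le\delta^2$, then $w'\in\mathcal K$ and $\|\pi(w')-q\|_2\le\xi$. If also $s\ge2\log(1/\delta)$, then*
$$\big|\delta^{-2}\|Z(w'-w^\circ)\|_2^2-n-q_1\big|\le\xi .$$

*Proof.* Decrease $\xi$ so that $\langle f(q),q\rangle<-2\xi$ on the unit sphere.

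**Step 1: the network.** The functions $q\mapsto\sqrt{1+\theta^\top q}$ with $\|\theta\|_2\le1/4$ span a dense subspace of $C(\mathbb B)$. Indeed, a signed measure that annihilates them also annihilates their $\theta$-derivatives at $0$. These are nonzero multiples of all monomials, so the measure is zero.

Hence there are matrices $U,V$, with the rows of $U$ of norm at most $1/4$, such that
$$\hat f(q):=2\big(V\sqrt{\mathbf 1+Uq}-q\big)\quad\text{satisfies}\quad\|\hat f-f\|_2\le\xi/2\ \text{ on }\mathbb B .$$
Append further such rows to $U$, and zero columns to $V$, so that $U$ has a left inverse $U^+$ and $\mathbf 1^\top Uq=q_1$ for all $q$. Let $n_0-1$ be the number of rows. For larger $n$, append zero rows and columns.

Apply Definition 3.3 with
$$A=\begin{pmatrix}1&0\\ \mathbf 1&UV\end{pmatrix},\qquad\text{and let}\quad\mathcal K=\{w^\circ+\delta\rho:\rho\in\mathcal C,\ \tfrac12\le\rho_0\le2/\delta\}.$$
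Put $c=\rho/\rho_0$, $z=(c_k^2-1)_{k\ge1}$ and $\pi(w)=U^+z$. Below, $o(1)$ refers to $\delta\to0$ and is uniform over time and over solutions.

**Step 2: the dynamics.** Every start with $\|w(0)\|_\infty\le\delta^2$ has $\rho_k(0)=1/\delta+A[k,k]+O(\delta)$. It is therefore interior to $\mathcal K$, and $z(0)=o(1)$.

Until the curve leaves $\mathcal K$, equation (4) holds almost everywhere, because the error $\delta^2$ in $\dot w$ adds only $\delta$ to $\dot\rho$. Its zeroth coordinate is $\dot\rho_0=1-\rho_0+o(1)$. Thus
$$\rho_0(s)=1+e^{-s}/\delta+o(1)=(1+o(1))\,\frac{ds}{d\tau}.$$
For $k\ge1$,
$$\rho_0\dot c_k=\dot\rho_k-c_k\dot\rho_0=(Ac)_k/c_k-c_k+o(1).$$
Multiplying by $c_k$ and changing time gives
$$\frac12\frac{dz}{d\tau}=-z+UV\sqrt{\mathbf 1+z}+o(1).$$
The component $z^\perp=(I-UU^+)z$ obeys $\frac12dz^\perp/d\tau=-z^\perp+o(1)$, so it stays $o(1)$. Hence $z=Uq+o(1)$, and $dq/d\tau=\hat f(q)+o(1)$ while $\|q\|_2\le2$.

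**Step 3: trapping.** On a thin shell around the unit sphere, $\langle\hat f(q),q\rangle\le-\xi$. For small $\delta$, the curve $q$ therefore cannot leave $\mathbb B$. It follows that $|z_k|\le1/4+o(1)$, so $c_k\in[0.8,1.2]$. Also $\rho_0\in[0.9,1.1/\delta]$.

Thus $w(s)$ stays at $\ell_\infty$-distance at least $\delta/10$ from the complement of $\mathcal K$, and it never leaves $\mathcal K$. This proves (a).

For (b), replacing $w(s)$ by $w'$ changes $\rho$ by at most $\delta$, and so changes $z$ by $o(1)$. If $s\ge2\log(1/\delta)$, then $\rho_0=1+o(1)$, and
$$\|Z\rho\|_2^2=n+\mathbf 1^\top z+o(1)=n+q_1+o(1).\qquad∎$$

### C.2 Proof of Theorem 4.2

We first transfer Lemma C.1 to the algorithm. Take a dataset from the lemma with $n\le N$. Write $u_Z^k$ for its derivative vectors, padded with zeros to length $N$. For $a,R>0$, run AdamW on the design $aZ$ with labels $aRZw^\circ$, together with $N-n$ zero rows. By homogeneity,
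$$F(Rw)[k]=\Phi_{\epsilon/(a^2R)}(u_Z^k(w)).$$
Suppose that
$$\Big|\frac1{\lambda R}\Phi_{\epsilon/(a^2R)}(u_Z^k(w))-\psi(u_Z^k(w))\Big|\le\frac{\delta^2}2\qquad\text{for all }k\text{ and }w\in\mathcal K. \tag{8}$$

Apply Proposition 2.3 on $R\mathcal K$ with $\zeta=R\delta^2\min(1,\lambda/2)$ and $\|w_0\|_\infty\le R\delta^2$. Then $w(s)=\tilde w(s/\lambda)/R$ is a $\delta^2$-solution of (3) on $\mathcal K$, and $\|w_t/R-w(\lambda s_t)\|_\infty\le\delta^2$. So, for small learning rates, the conclusions of Lemma C.1 hold with $w'=w_t/R$ and $s=\lambda s_t$.

Now take $n=N$, $\psi=\Phi_0/\kappa$ and $R=\kappa/\lambda$. By joint continuity of $\Phi$, (8) holds for large $a$. The theorem follows with the set $R\mathcal K$, the map $\pi(\cdot/R)$ and $C=2N/(aR\delta)^2$. ∎

### C.3 Proof of Corollary 4.3

Let $D=2$, $\xi=1/100$ and $q^*=(1/4,0)$. With $\Omega$ the rotation by a right angle, set
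$$f(q)=\Omega(q-q^*)+\big(1-16\|q-q^*\|_2^2\big)(q-q^*). \tag{9}$$
On the unit circle, $\langle f(q),q\rangle\le\frac14-8\cdot\frac34<0$, so $f$ is trapping. The dataset of Theorem 4.2 has Hessian condition number at most $(1.01/0.99)^2<1.05$.

Along a $\xi$-trajectory, the radius $\varrho=\|q-q^*\|_2$ satisfies $|\dot\varrho-\varrho(1-16\varrho^2)|\le\xi$. It starts in $[1/8,3/8]$ and therefore stays there. The angle around $q^*$ grows at a rate within $8\xi$ of $1$. So $q_1$ is at least $3/8$, and at most $1/8$, at arbitrarily late times. Since $\tau_t\to\infty$ and $\tau_{t+1}-\tau_t\to0$, neither $\pi(w_t)$ nor $L(w_t)$ converges. Continuity of $\pi$ gives (a).

For (b), Lemma C.1 also applies, after rescaling, to the exact solution of (1) from the origin. Its limit set is nonempty and compact. It is invariant because $F$ is locally Lipschitz there. Orbits in the limit set are limits of time shifts of this solution, so their images under $\pi$ also rotate, and none is stationary. A continuous function that decreases along the solution is constant on its limit set. It cannot decrease strictly along those orbits. ∎

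### C.4 Proof of Theorem 4.4

Use the field (9), $\xi=1/100$ and $n=n_0$.

**Finitely many block types.** For each $\mu_0\in[0,1/2]$, apply Lemma C.1 to $\psi_{\mu_0}$, and call the resulting dataset a block of type $\mu_0$. By continuity, there is $\theta(\mu_0)>0$ such that
$$|\gamma\psi_\mu-\psi_{\mu_0}|\le\delta^2/4\qquad\text{whenever }|\mu-\mu_0|<\theta(\mu_0)\text{ and }|\log\gamma|\le\theta(\mu_0),$$
at all vectors $u_Z^k(w)$ with $w\in\mathcal K$. Here $\delta$, $Z$ and $\mathcal K$ are those of the type. Finitely many of these intervals in $\mu$, say $M$, cover $[0,1/2]$. Let $\theta$ be the least of their radii. The numbers $n_0$, $M$ and $\theta$ are absolute constants.

**The dataset.** Cover $[e^{-cN}/\sqrt N,\,e^{cN}]$ by a geometric grid of ratio $e^\theta$. For each of the $M$ types and each grid point $R$, include a diagonal block $aZ$ with labels $aRZw^\circ$. This uses at most
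$$Mn_0\big((2cN+\log N)/\theta+2\big)$$
rows, which is at most $N$ for $c=\theta/(4Mn_0)$ and large $N$. Complete the design with rows $ae_i$ and labels $0$. Then $\|X/a-I\|_2\le\xi$.

AdamW acts coordinate-wise. Hence the coordinates of each block evolve exactly as in Appendix C.2, with the other samples acting as zero rows.

**One block always oscillates.** Let $b\le N/2$, so that $\mu\le1/2$, and let $\lambda$ be in the stated range. Choose a type $\mu_0$ whose interval contains $\mu$. Choose a grid point $R$ such that $\gamma=\sqrt{b/N}/(\lambda R)$ has $|\log\gamma|\le\theta$. Since $\psi_\mu$ is unchanged by zero padding, $\bar\Phi_0/(\lambda R)=\gamma\psi_\mu$ is within $\delta^2/4$ of $\psi_{\mu_0}$ on this block.

We have $1/(\lambda R)\le e^\theta\sqrt N$, and there are finitely many blocks, batch sizes and samplers. So one large $a$ makes the cost of replacing $\bar\Phi_0$ by $\bar\Phi_{\epsilon/(a^2R)}$ at most $\delta^2/8$, in all cases with $\epsilon\le1$. By Proposition 2.4, one $\beta^*\in((1-1/N)^2,1)$ makes the cost of replacing $\bar\Phi$ by $\Phi$ at most $\delta^2/8$.

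Thus (8) holds for the chosen block. By the argument of Appendix C.3, its coordinates do not converge. ∎

## D Proofs for Section 5

In this appendix $\Phi$ denotes the response in case (a) and the proxy in case (b). In case (b), $\kappa=\sqrt{b/N}$ and $\alpha=1$. We use two published results.

**Approximate fixed points** (Etessami and Yannakakis, 2010, Section 2). Consider self-maps of boxes that can be evaluated to any requested precision in polynomial time, and whose Lipschitz constants have polynomial bit length. Finding a point that is moved by at most a given tolerance is in PPAD.

**Pure-Circuit** (Deligkas et al., 2022). An instance consists of nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ to the nodes subject to the following rules. This problem is PPAD-complete.

- NOR, with two inputs and one output: if both inputs are $0$, the output is $1$; if some input is $1$, the output is $0$.
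- PURIFY, with one input and two outputs: at least one output is in $\{0,1\}$; if the input is in $\{0,1\}$, both outputs equal it.

### D.1 A Global Form of One-way Influence

Proposition 3.4 holds only on a cone. To control all equilibria, we need an estimate that holds everywhere.

**Lemma D.1.** *One can compute an integer $\Gamma\ge\max(N,100)$, with $\log\Gamma=O(N)$ in case (a) and $\Gamma=O(N)$ in case (b), such that for all $\varepsilon>0$, $u\in\mathbb R^N$ and $k$,*
$$\frac{\Phi_\varepsilon(u)}\kappa=\chi+\frac{\sum_{j\ne k}\omega_ju_j}{\|u\|_\infty+\varepsilon}\qquad\text{for some }|\chi|\le1\text{ and }\omega_j\in[1/\Gamma,\Gamma].$$
*Moreover, with $Q'=\sum_{j\ne k}u_j^2$, if $u_k\ne0$ then*
$$|\chi-\operatorname{sign}u_k|\le\Gamma\big(Q'/u_k^2+\varepsilon/|u_k|\big).$$

*Proof.* We use the following inequality, valid for $z\ne0$ and $q\ge0$:
$$\Big|\frac z{\sqrt{z^2+q}+\varepsilon}-\operatorname{sign}z\Big|\le\frac q{z^2}+\frac\varepsilon{|z|}. \tag{10}$$
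Write $\mathcal N=\|u\|_\infty+\varepsilon$.

(a) Let $p_{ij}=(1-\beta_1)\beta_1^{(i-j)\bmod N}/(1-\beta_1^N)$, and define $c_{ij}$ in the same way from $\beta_2$. Both matrices are doubly stochastic, and $c_*=\min_{i,j} c_{ij}\ge2^{-O(N)}$. With $D_i=(\sum_jc_{ij}u_j^2)^{1/2}+\varepsilon$,
$$\Phi_\varepsilon(u)=\frac1N\sum_{i,j}\frac{p_{ij}u_j}{D_i},\qquad N\kappa=\sum_i\frac{p_{ik}}{\sqrt{c_{ik}}}\in[1,c_*^{-1/2}].$$
Since $\sqrt{c_*}\,\mathcal N\le D_i\le\mathcal N$, the coefficient $\omega_j=\frac{\mathcal N}{N\kappa}\sum_ip_{ij}/D_i$ lies in $[c_*^{1/2},c_*^{-1/2}]$. The term $j=k$ of $\Phi_\varepsilon/\kappa$, which we call $\chi$, is a convex combination of the numbers $\sqrt{c_{ik}}\,u_k/D_i$. By (10), any $\Gamma\ge1/c_*$ works.

(b) Let $S'=S-u_k$ and $z=u_k+\mu S'$. Then
$$(1-\mu)Q+\mu S^2=z^2+q,\qquad q=(1-\mu)(Q'+\mu S'^2)\le NQ' .$$
Since $\mu\le1/2$, the denominator $\mathcal D$ of (2), with stability constant $\varepsilon$, lies in $[\mathcal N/2,N\mathcal N]$. Take $\chi=z/\mathcal D$ and $\omega_j=(1-\mu)\mathcal N/\mathcal D\in[\frac1{2N},2]$.

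If $NQ'\le u_k^2$, then $|S'|\le|u_k|$. So $z$ has the sign of $u_k$ and $|z|\ge|u_k|/2$, and (10) gives the claim for $\Gamma\ge4N$. Otherwise the claimed bound exceeds $2$ and is trivial. ∎

### D.2 Proof of Theorem 5.1

**Membership.** The map $w\mapsto-G(w)/\lambda$ sends any box containing $[-\alpha/\lambda,\alpha/\lambda]^d$ into itself. It is given by an explicit formula with square roots. By Appendix A.1, its Lipschitz constant has polynomial bit length. A point moved by at most $\xi/\lambda$ solves the problem, which is therefore in PPAD.

**Construction.** Given a Pure-Circuit instance, create an anchor $0$, one unit for each node, and two auxiliary units for each PURIFY gate. Let $N$ be the total number, and take $\Gamma$ from Lemma D.1. Give each unit $k\ge1$ an input set $\mathcal I_k$ and a gain $\gamma_k$ as follows.

- The output of a NOR gate has the gate's two inputs and gain $\Gamma^4$.
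- The two auxiliary units of a PURIFY gate each have the gate's input. Their gains are $\Gamma^4$ and $\Gamma^{10}$.
- The two outputs of that gate have the first and the second auxiliary unit, respectively, as their only input. Both have gain $\Gamma^4$.

Define $E\in\mathbb R^{N\times N}$ by $E[0,k]=-1$ and $E[j,k]=\gamma_k$ for $k\ge1$ and $j\in\mathcal I_k$. All other entries are zero.

From now on, $O(\cdot)$ hides fixed powers of $\Gamma$. Let $\delta=\Gamma^{-c}$ for a large absolute integer $c$. Choose a rational $R>0$ with $\alpha|\frac1{\lambda R}-\frac1\kappa|\le\delta^2/2$. Let $a$ be the least positive integer with $\varepsilon:=\epsilon/(a^2R\delta)\le\delta^2$. Set
$$X=a(I+\delta E),\qquad w^\circ=-R(\mathbf 1+\delta e_0),\qquad y=Xw^\circ,\qquad\xi=\lambda R\delta^2/2 .$$
This takes polynomial time, and $\|\delta E\|_2\le1/N$. In case (b), the data and $1/\xi$ are polynomially bounded.

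Let $w$ be any solution. Write $w=w^\circ+R\delta h$ and $\rho=(I+\delta E)h$. Then $u^k(w)=a^2R\delta\,\hat u^k$, where
$$\hat u^0=\rho_0e_0,\qquad\hat u^k=\rho_ke_k-\delta\rho_0e_0+\delta\gamma_k\sum_{j\in\mathcal I_k}\rho_je_j\quad(k\ge1).$$
Put $\Psi_k=\Phi_\varepsilon(\hat u^k)/\kappa$. Dividing the equilibrium condition by $\lambda R$ gives
$$\big|\Psi_k-1-\delta\,\mathbb 1\{k=0\}+\delta h_k\big|\le\delta^2. \tag{11}$$

**Step 1: all residuals are bounded.** We have $\|\rho-h\|_\infty=O(\delta)\|\rho\|_\infty$. Lemma D.1 gives $\Psi_0\le1$, so $h_0\ge1-\delta$ by (11). Hence $\|\rho\|_\infty\ge1/2$.

Let $k$ maximize $|\rho_k|$. Then $h_k=\rho_k(1+O(\delta))$, and Lemma D.1 gives $\Psi_k=\operatorname{sign}\rho_k+O(\delta)$. If $\rho_k<0$, then (11) would force $h_k>0$, a contradiction. So $\rho_k>0$, and (11) gives $h_k=O(1)$. Therefore
$$\|\rho\|_\infty=O(1),\qquad h=\rho+O(\delta),\qquad\Psi_k=1+O(\delta)\ \text{ for all }k .$$
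In particular $\rho_0\ge1/2$. Lemma D.1 now gives $\Psi_0=1+O(\delta^2)$, and (11) gives $\rho_0=1+O(\delta)$.

**Step 2: each unit is a rectifier.** Fix $k\ge1$ and apply Lemma D.1 to $\hat u^k$. Put
$$\ell_k=\omega_0\rho_0-\gamma_k\sum_{j\in\mathcal I_k}\omega_j\rho_j,\qquad\mathcal N_k=\|\hat u^k\|_\infty+\varepsilon=|\rho_k|+O(\delta).$$
Then $\Psi_k=\chi-\delta\ell_k/\mathcal N_k$. Multiplying (11) by $\mathcal N_k/\delta$ yields
$$\rho_k|\rho_k|=\ell_k+\mathcal N_k\frac{1-\chi}\delta+O(\delta)\ \ge\ \ell_k-O(\delta). \tag{12}$$

Let $\nu=\delta^{1/4}$. If $|\rho_k|\ge\nu$, then $\chi=\operatorname{sign}\rho_k+O(\delta^{3/2})$ and $\Psi_k=\operatorname{sign}\rho_k+O(\delta^{3/4})$. Since $\Psi_k=1+O(\delta)$, the sign is positive. By (12),
$$|\rho_k|\ge\nu\quad\Longrightarrow\quad\rho_k>0\ \text{ and }\ \rho_k^2=\ell_k+O(\delta^{1/2}). \tag{13}$$
In particular, $\rho_k>-\nu$ for every unit.

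**Step 3: decoding.** Give unit $k$ the value $0$ if $\rho_k<\nu$, the value $1$ if $\rho_k\ge1/\Gamma$, and $\bot$ otherwise. Let $P_k=\gamma_k\sum_{j\in\mathcal I_k}\max(\rho_j,0)$.

- If $P_k\le\Gamma^{-3}$, then $\ell_k\ge\frac1{2\Gamma}-\Gamma P_k\ge\frac1{4\Gamma}$. By (12), the value is $1$.
- If $P_k\ge\Gamma^3$, then $\ell_k\le2\Gamma-P_k/\Gamma+O(\nu)\le-1$. By (13), the value is $0$.

If all inputs of $k$ have value $0$, then $P_k=O(\nu)\le\Gamma^{-3}$. If some input has value $1$, then $P_k\ge\Gamma^3$. So every NOR gate is satisfied, and every unit with a single input negates the values $0$ and $1$.

Consider a PURIFY gate with input $j$. If $j$ has value $0$ or $1$, two negations copy it to both outputs. In general, if $\rho_j\le\Gamma^{-7}$, the auxiliary unit of gain $\Gamma^4$ has value $1$. Otherwise the one of gain $\Gamma^{10}$ has value $0$. In either case, one output lies in $\{0,1\}$.

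The decoded values thus solve the Pure-Circuit instance, which proves hardness. ∎
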